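# The Price of Client-by-Client Guarantees in Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many rounding algorithms for facility location bound the service cost of each client separately. We ask whether this is possible with *hard capacities*. The input is a set $\mathcal F$ of facilities and a set $\mathcal D$ of $n$ unit-demand clients in a metric $c$. Facility $i$ can be opened once, at cost $f_i$, and can then serve $u_i$ clients. Each client $j$ also has a *weight* $w_j>0$, and assigning it to $i$ costs $(w_jc_{ij})^p$, for a fixed $p\ge1$. We write $\mathrm{CFL}_p$ for the problem of minimizing the total opening and service cost. The classical problem has $p=1$ and unit weights. A rounding that bounds the $p$th moment of every client's distance works for all weights at once, so a lower bound for $\mathrm{CFL}_p$ limits all such roundings.

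Levi, Shmoys, & Swamy [18] rounded the natural LP of the classical problem within a factor of 5. Their result has two restrictions, both of which they point out: the opening costs must be equal, and the service cost is bounded in aggregate, rather than client by client. An, Singh, & Svensson [3] removed the first restriction, with a stronger LP and a larger constant. We show that beyond the first moment the two restrictions cannot both be removed, and we determine the loss.

Our main result is that *for every fixed $p>1$, the approximation threshold of $\mathrm{CFL}_p$ with arbitrary opening costs is $(1-1/p)\ln n$*. It is NP-hard to achieve $(1-1/p-\varepsilon)\ln n$, and we give an algorithm that achieves $(1-1/p)\ln n+O(1)$. At $p=1$ this is a constant factor for arbitrary weights. We also find the whole trade-off: if the service cost may grow by a factor $O(n^{\kappa p})$, where $0\le\kappa<1-1/p$, then the threshold for the factor on the opening cost is $(1-1/p-\kappa)\ln n$. Unless NP = RP, the lower bound applies to the client-by-client rounding of any efficiently solvable relaxation.

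Equal opening costs remove the obstacle. If the opening costs are positive and within a factor $R$ of each other, we round the natural LP within $O(R)$ for every fixed $p$. For $p>1$ and large $R$, a loss of $\Omega(\log R)$ is unavoidable unless P = NP. We leave the exact dependence on $R$ open, and we do not improve the constants known for the classical problem.

For the classical problem with equal opening costs, the factor 5 has been lowered several times, including by Aardal et al. [1], by Kao [17], and to $3+\varepsilon$ by Friggstad & Wu [14]. For arbitrary costs, Bansal, Garg, & Gupta [6] obtain 5 by local search, and Kao [17] obtains 9.0927 by LP rounding. The earlier lower bounds that we know for $\mathrm{CFL}_p$ are constants inherited from the uncapacitated problem, such as 1.463 for $p=1$ [15] and 2.04 for $p=2$ [13]. With weights, the only earlier upper bound that we know is the logarithmic one from submodular covering [23], which ignores the metric.

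A related line of work imposes radii in place of service costs. Dabas, Khuller, & Maiti [10] treat client radii without capacities. Closest to our lower bound is the work of Bandyapadhyay, Bhowmick, Inamdar, & Varadarajan [5] on covering points by capacitated balls that may be expanded by a constant factor. For monotone capacities, they obtain a constant factor when the balls have equal costs, and $\Omega(\log n)$ hardness otherwise. Passing an overload along a chain of full facilities is a device we take from reductions of this kind. In our problem no assignment is forbidden and every step of a chain is paid for, and the threshold comes from this difference.

**Our Techniques.** We reduce from set cover, joining each element to each of its sets by a chain of full facilities. When $p>1$, many short moves cost less than one long move, so an overload travels cheaply along a chain but cannot cheaply jump between sets. We space the facilities geometrically, and make each weight inversely proportional to the distance from the element. A gap of $G$ between jumping and following then takes only about $G^{1/(p-1)}$ clients per chain. With about $G$ chains we get $n\approx G^{p/(p-1)}$ and hardness $\ln G$.

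The matching algorithm solves a weighted instance with $p=1$ and then adds facilities greedily. The case $p=1$ is the main difficulty. The usual rerouting arguments send one client along the route of another, which is too expensive if the first client is heavier. We apply the flow constraints of [3] once for each weight class. A random walk then combines the resulting flows so that no facility is charged once per class.

## 2 A Linear Program

Let $d_{ij}=(w_jc_{ij})^p$. Capacities are positive integers. The natural relaxation minimizes $F(y)+C(x)$, where $F(y)=\sum_if_iy_i$ and $C(x)=\sum_{i,j}d_{ij}x_{ij}$, subject to

$$\sum_ix_{ij}=1\ \ \forall j,\qquad \sum_jx_{ij}\le u_iy_i\ \ \forall i,\qquad 0\le x_{ij}\le y_i\le1\ \ \forall i,j.\tag{P}$$

Once the open facilities are chosen, a fractional assignment can be made integral at no extra cost by a min-cost flow computation. So our algorithms only need to exhibit fractional assignments. The constants $p$ and $\kappa$ are rational. Irrational service costs and weights can be rounded within a factor of 2, which affects only the constants hidden in our $O(\cdot)$ terms.

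An *$(\alpha,\beta)$-approximation algorithm* runs in polynomial time and returns a solution of cost at most $\alpha F^*+\beta C^*$, for every feasible solution with opening cost $F^*$ and service cost $C^*$.

By a *relaxation* we mean a rule that gives, for each unweighted instance, a set of nonnegative vectors $(x,y)$ that contains all integer solutions and over which linear functions can be minimized in polynomial time. An *$(\alpha,K)$ client-by-client rounding for the $p$th moment* maps each point of the relaxation, in randomized polynomial time, to a feasible solution. The expected opening cost must be at most $\alpha F(y)$, and the facility $i(j)$ that serves $j$ must satisfy

$$\mathrm E\big[c_{i(j)j}^{\,p}\big]\le K^p\sum_ic_{ij}^{\,p}\,x_{ij}\qquad\forall j.$$

Without capacities, the filtering algorithm of [22] is such a rounding, with $\alpha,K=O(1)$ for every $p$.

## 3 The Lower Bound

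Fix $p>1$. Consider an unweighted set cover instance with $N$ elements, each contained in some set, and let $s=\sum_S|S|$ be its size. We use the following theorem of Dinur & Steurer [11], which builds on Feige [12] and Moshkovitz [19]: *for every $\eta>0$, it is NP-hard to approximate set cover within $(1-\eta)\ln s$.*

The theorem is often quoted with $N$ in place of $s$, and the same reduction gives both forms. Its sets are indexed by the vertex-label pairs of a projection game, while its universe consists of partition systems whose size is an arbitrarily large fixed power of the size of the game. So there are at most $N^\eta$ sets, and $s\le N^{1+\eta}$.

### 3.1 The Construction

Let $q\ge2$ be an integer, let $T=q\lceil\log_2q\rceil$, and set

$$z_t=(1+1/q)^{t-T},\qquad t=0,\dots,T.$$

Then $z_0\le1/q$, $z_T=1$, and $z_{t+1}-z_t=z_t/q$. Join each element $e$ to each set $S\ni e$ by a segment of length 1. The metric is the shortest-path distance in the resulting network, truncated at 2.

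1. At each element $e$ there is a client of weight 1.
2. At each set $S$ there is a *terminal* facility, with cost 1 and capacity $|S|$.
3. On each segment $(e,S)$, for $t=0,\dots,T-1$, there is a *relay* facility at distance $z_t$ from $e$, with cost 0 and capacity 1. At the same point is its *resident*, a client of weight $1/z_t$.

We say that the terminal of $S$ and the relays on the segments of $S$ *belong* to $S$. The number of clients is $n=N+sT\le s(T+1)$.

### 3.2 Analysis

We first convert covers to solutions and solutions to covers, and then choose $q$.

**Lemma 3.1.** *A cover of size $k$ yields a solution with opening cost $k$ and service cost at most $N(T+1)q^{-p}$.*

*Proof.* Open all relays, and the terminals of the cover. For each element $e$, choose a set $S\ni e$ in the cover. Assign $e$ to the first relay on $(e,S)$, and assign each resident on this segment to the next facility along it. The element pays $z_0^p\le q^{-p}$, and each of these $T$ residents pays $((z_{t+1}-z_t)/z_t)^p=q^{-p}$. All other residents use their own relays and pay nothing. □

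**Lemma 3.2.** *A solution of total cost $V$ yields, in polynomial time, a cover of size at most $V$.*

*Proof.* Call an assignment a *jump* if it sends an element $e$ to a facility belonging to a set that does not contain $e$, or if it sends a resident to a facility belonging to a different set from its own relay.

Every jump costs at least 1. In the first case, any route passes through another element, so the distance is at least 1. In the second case, any route passes through some element, and a resident of weight $1/z_t$ is at distance at least $z_t$ from every element.

For each element $e$, form a sequence of clients starting with $e$: if the current client is assigned to a relay, continue with the resident of that relay. Relays have capacity 1, so each resident has at most one predecessor, and elements have none. Hence the sequences are disjoint, never repeat a client, and end with an assignment to an open terminal.

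If the sequence of $e$ has no jump, then this terminal belongs to a set containing $e$. So the sets with open terminals leave at most one element uncovered per jump. Add one set for each uncovered element. □

**Theorem 3.3.** *Fix $p>1$ and $\kappa\ge0$ with $\gamma=1-1/p-\kappa>0$, and fix $0<\varepsilon<\gamma$. Unless P = NP, $\mathrm{CFL}_p$ has no $\big((\gamma-\varepsilon)\ln n,\ n^{\kappa p}\ln n\big)$-approximation algorithm, even if all opening costs are 0 or 1. In particular, it has no $(1-1/p-\varepsilon)\ln n$-approximation algorithm.*

*Proof.* Define $a>0$ by $1+a=1/(\gamma-\varepsilon/2)$, and take $q=\lceil s^a\rceil$. The construction has polynomial size, and $n\le s^{1+a+o(1)}$ as $s\to\infty$. Let $k\ge1$ be the size of an optimal cover, and let $C^*$ be the service cost in Lemma 3.1. Then

$$n^{\kappa p}\ln n\cdot C^*\le s^{\kappa p(1+a)+1-a(p-1)+o(1)}=s^{\,p\,(1-(1+a)\gamma)+o(1)}=o(1),$$

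since $(1+a)\gamma>1$. By Lemma 3.2, the algorithm would give a cover of size at most

$$(\gamma-\varepsilon)\,k\ln n+o(1)\le\Big(\frac{\gamma-\varepsilon}{\gamma-\varepsilon/2}+o(1)\Big)k\ln s.$$

This contradicts the hardness of set cover. The last claim is the case $\kappa=0$. □

**Corollary 3.4.** *Let $p,\kappa,\varepsilon$ be as in Theorem 3.3. Unless NP = RP, no relaxation for arbitrary opening costs has a $\big((1-1/p-\kappa-\varepsilon)\ln n,\ O(n^\kappa)\big)$ client-by-client rounding for the $p$th moment.*

*Proof.* Given an $(\alpha,K)$ rounding and a weighted instance, minimize $\alpha F(y)+K^pC(x)$ over the relaxation and round the result. Multiplying the guarantee of client $j$ by $w_j^p$ and summing shows that the expected cost is at most $\alpha F^*+K^pC^*$. By Markov's inequality, the best of polynomially many runs is within a factor $1+o(1)$ of this bound with high probability. The proof of Theorem 3.3 now gives NP ⊆ BPP, which implies NP = RP. □

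Free facilities are not essential to the construction.

**Theorem 3.5.** *Fix $p>1$. For every sufficiently large constant $R$, it is NP-hard to approximate $\mathrm{CFL}_p$ within $\frac12(1-1/p)\ln R$ when all opening costs are $1/R$ or 1.*

*Proof.* For all large $\Delta$, dominating set in graphs of degree at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [8]. Viewed as set cover, such an instance has $s\le(\Delta+1)N$, and its optimum $k$ satisfies $N\le(\Delta+1)k$.

Fix $a$ and $a'$ with $\frac1{p-1}<a<a'<\frac2{p-1}$. Take $\Delta=\lfloor R^{1/(2+a')}\rfloor$ and $q=\lceil\Delta^a\rceil$, and give each relay cost $1/R$. Lemma 3.2 still holds. In Lemma 3.1, as $R\to\infty$, the relays cost at most $k\Delta^{a-a'+o(1)}$ and the service cost is at most $k\Delta^{1-a(p-1)+o(1)}$. Both are $o(k)$. So it is NP-hard to achieve $(1-o(1))\ln R/(2+a')$, and $2+a'<2p/(p-1)$. □

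## 4 A Matching Algorithm

We now show that the leading constant in Theorem 3.3 is optimal. Sections 4.1–4.3 give a constant factor for $p=1$, and Section 4.4 reduces general $p$ to this case.

### 4.1 Facilities with Spare Capacity

We begin with the case in which every facility is only slightly open, where a guarantee for each client is possible. The proof filters by cost per unit of capacity, in the spirit of [2]. It then uses the primal-dual method of [16] with an ordered clean-up step, as in [21].

**Lemma 4.1.** *Suppose that each client $j$ has a splittable demand $\delta_j$, a radius $\rho_j$, and a probability distribution $\sigma_j$ on the facilities within distance $\rho_j$. Suppose that $\sigma_{ij}\le\hat y_i\le\frac18$ and $\sum_j\delta_j\sigma_{ij}\le u_i\hat y_i$, where $u_i>0$ need not be an integer. Then in polynomial time we can open facilities of cost at most $8F(\hat y)$ and assign all demand within the capacities, so that the demand of $j$ travels at most $3\rho_j$.*

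*Proof.* Let $t_i=f_i/u_i$ and $\tau_j=2\sum_i\sigma_{ij}t_i$, so that $\sum_j\delta_j\tau_j\le2F(\hat y)$. Call $i$ *eligible* for $j$ if $t_i\le\tau_j$ and $c_{ij}\le3\rho_j$.

First, while some closed facility $i$ is eligible for at least $u_i/2$ units of unassigned demand, open it and assign exactly $u_i/2$ such units to it. A charge of $2\tau_j$ per assigned unit of $j$ pays for $i$. So this phase costs at most $4F(\hat y)$.

Second, if $\sigma_j$ has mass at least $\frac14$ on open facilities, assign the remaining demand of $j$ to them in proportion to $\sigma_j$. In total this adds at most $4u_i\hat y_i\le u_i/2$ to the load of $i$.

Third, for each client $j$ that still has demand, let $N_j$ be the set of closed facilities with $\sigma_{ij}>0$ and $t_i\le\tau_j$. By Markov's inequality, $\sum_{i\in N_j}\hat y_i\ge\frac12-\frac14=\frac14$. Give these clients variables $a_j$, initially 0, and call $i$ *tight* if $\sum_{k:i\in N_k}a_k=f_i$. In nondecreasing order of $\rho_j$, raise $a_j$ until $N_j$ contains a tight facility.

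Now scan the closed tight facilities in nondecreasing order of $t_i$. Open $i$ unless there are a facility $i'$ opened earlier in the scan and a client $k$ with $a_k>0$ and $i,i'\in N_k$. Each $a_k$ pays toward at most one opened facility, so the cost is at most

$$\sum_ka_k\le4\sum_ka_k\sum_{i\in N_k}\hat y_i\le4F(\hat y).$$

Let $i\in N_j$ be tight at the end of the turn of $j$. If $i$ is opened, it is eligible for $j$. Otherwise it is blocked by some $i'$ and $k$. Since $a_k>0$ and $i\in N_k$, client $k$ came no later than $j$. Thus $c_{i'j}\le\rho_j+2\rho_k\le3\rho_j$ and $t_{i'}\le t_i\le\tau_j$, so $i'$ is eligible for $j$. Assign each remaining client to an eligible facility opened in the scan. The stopping rule of the first phase shows that such a facility is less than half full. □

### 4.2 The Algorithm for $p=1$

Round the weights up to powers of 4, losing a factor of 4. Let $W_1>\dots>W_L$ be the distinct weights, and say that a client of weight $W_\ell$ has *class* $\ell$.

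We use a special case of the flow constraints of [3]. Let $Z$ be a set of facilities. Let $g$ be a fractional partial assignment that fills every facility in $Z$ to capacity and uses no other facility, and put $r_j=1-\sum_ig_{ij}\ge0$. Form a network with arcs $j\to i$ of capacity $x_{ij}$ and arcs $i\to j$ of capacity $g_{ij}$. We say that $(x,y)$ *passes the test $(Z,g)$* if there is a multicommodity flow in which each client $j$ sends $r_j$ units to facilities outside $Z$, with at most $r_jy_i$ of these units ending at $i$.

**Lemma 4.2.** *Every integer solution $(x,y)$ passes every test.*

*Proof.* Send $(x_{ij}-g_{ij})^+$ on $j\to i$ and $(g_{ij}-x_{ij})^+$ on $i\to j$. Client $j$ has net outflow $r_j$, and each $i\in Z$ has net outflow $u_i-\sum_jx_{ij}\ge0$. In a path decomposition, the paths from $j$ therefore carry $r_j$ units and end at open facilities outside $Z$. □

Let $B>0$ be a guess for the optimum, and let $Q$ be a positive integer with $Q\ge\sum_{i,j}d_{ij}/B$. Given a solution $(x,y)$ to (P) of cost at most $B$, we proceed as follows.

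1. **Filling the large facilities.** Open $H=\{i:y_i\ge1/128\}$, and call the other facilities *small*. Let $\tilde x_{ij}$ be $4x_{ij}$ rounded up to a multiple of $1/Q$. Among the partial assignments $h\le\tilde x$ to $H$ that respect the capacities, find one that maximizes $\sum_{i,j}w_jh_{ij}$. By flow integrality, we may take its entries to be multiples of $1/Q$. Note that $C(h)\le4C(x)+B$. Let $\delta_j=1-\sum_ih_{ij}$.

2. **Testing.** Form a digraph on $\mathcal D\cup H$, with an arc $j\to i$ if $h_{ij}<\tilde x_{ij}$ and an arc $i\to j$ if $h_{ij}>0$. Let $D_\ell$ and $Z_\ell$ be the clients and facilities reachable from the clients that have $\delta_j>0$ and class at most $\ell$. For each $\ell$, run the test $(Z_\ell,h|_{Z_\ell})$. Stop if some test fails.

3. **Spreading the remaining demand.** By linear programming, find distributions $\sigma_j$ on the small facilities, for the clients with $\delta_j>0$, that minimize $\sum_{i,j}\delta_j\sigma_{ij}d_{ij}$ subject to
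$$\sigma_{ij}\le2y_i,\qquad\sum_j\delta_j\sigma_{ij}\le8u_iy_i.\tag{1}$$

4. **Rounding.** Let $\rho_j=2\sum_i\sigma_{ij}c_{ij}$. Condition $\sigma_j$ on the facilities within distance $\rho_j$, which at most doubles each probability. Apply Lemma 4.1 to the small facilities with $\hat y=16y$.

### 4.3 Analysis

Lemma 4.3 shows that the tests are well defined, and that the flows needed for class $\ell$ visit only clients that are at least as heavy. Lemma 4.4 combines these flows into a cheap solution for Step 3.

**Lemma 4.3.** *For each $\ell$:*

*(i) every $i\in Z_\ell$ is filled to capacity by $h$, using only clients in $D_\ell$;*

*(ii) every client in $D_\ell$ has class at most $\ell$;*

*(iii) $h_{ij}\ge4x_{ij}$ for all $j\in D_\ell$ and $i\in H\setminus Z_\ell$.*

*Proof.* Suppose that a client $j$ with $\delta_j>0$ has a path to an unfilled facility, or to a client lighter than $j$. Shifting $h$ slightly along this path increases $\sum w_jh_{ij}$, a contradiction. The remaining claims hold because no arc leaves $D_\ell\cup Z_\ell$. □

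**Lemma 4.4.** *If all $L$ tests are passed, then the linear program in Step 3 has a solution of value at most $8(C(x)+C(h))$.*

*Proof.* We construct the distributions for classes $\ell=1,\dots,L$ in turn, maintaining (1).

Fix $\ell$. Decompose the flow of the $\ell$th test into paths, and keep the paths that start in $D_\ell$. By Lemma 4.3(i), they visit no client outside $D_\ell$. Their total length in the metric $c$, weighted by flow, is therefore at most

$$\Lambda_\ell=\sum_{j\in D_\ell}\sum_ic_{ij}(x_{ij}+h_{ij}).$$

The weights decrease by factors of at least 4, so Lemma 4.3(ii) gives

$$\sum_\ell W_\ell\Lambda_\ell\le\tfrac43\big(C(x)+C(h)\big).\tag{2}$$

By Lemma 4.3(iii), the amounts $r_j$ in this test satisfy

$$r_j\ge\delta_j+4\sum_{i\in H\setminus Z_\ell}x_{ij}\qquad\forall j\in D_\ell.\tag{3}$$

Let $\lambda_i=\sum_k\delta_k\sigma_{ik}$, summed over the clients $k$ of earlier classes. A small facility is *crowded* if $\lambda_i>4u_iy_i$. A path is *good* if it ends at a small facility that is not crowded. Define a random walk on $\{j\in D_\ell:r_j>0\}$ by the following rule at $j$.

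- If at least half of the flow of $j$ is on good paths, choose a good path of $j$ in proportion to its flow, follow it, and stop.
- Otherwise, choose one of the other paths of $j$ in proportion to its flow.
  - If it ends at a crowded facility $i$, follow it, and then move to a client $k$ of an earlier class with probability $\delta_k\sigma_{ik}/\lambda_i$.
  - If it ends with an arc $k\to i$, where $i\in H\setminus Z_\ell$, follow it only as far as $k$.

In the last two cases, $k\in D_\ell$ and $r_k>0$ by (3), and the walk continues from $k$.

Place mass $r_j$ at every $j$ and take one step. Each path is chosen by a mass of at most twice its flow. A crowded facility $i$ thus receives at most $2\sum_jx_{ij}\le2u_iy_i<\lambda_i/2$, and passes at most $\delta_k\sigma_{ik}/2$ to $k$. The truncated paths bring at most $2\sum_{i\in H\setminus Z_\ell}x_{ik}$ to $k$. By (3), the total mass arriving at $k$ is at most $r_k/2$.

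Now start instead with mass $\delta_j\le r_j$ at each client of class $\ell$. After $t$ steps, the mass at $k$ is at most $2^{-t}r_k$. So the walk stops with probability 1, and the total mass that visits $k$ is at most $2r_k$. Over the whole walk, each path carries at most four times its flow, and each move from a crowded $i$ to $k$ carries at most $\delta_k\sigma_{ik}$.

For $j$ of class $\ell$ with $\delta_j>0$, let $\sigma_j$ be the distribution of the facility at which the walk from $j$ stops. Given that the last client of the walk is $k$, it stops at $i$ with probability at most $r_ky_i/(r_k/2)$. Hence $\sigma_{ij}\le2y_i$. Only uncrowded facilities gain load, and each gains at most $4u_iy_i$. So (1) is maintained.

Finally, let $M_\ell=\sum\delta_j\sigma_{ij}c_{ij}$, summed over all $i$ and the clients $j$ of class $\ell$. The triangle inequality along the walk gives

$$M_\ell\le4\Lambda_\ell+\sum_{\ell'<\ell}M_{\ell'}.$$

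Multiply by $W_\ell$, sum over $\ell$, and use $\sum_{\ell>\ell'}W_\ell\le W_{\ell'}/3$. This gives $\sum_\ell W_\ell M_\ell\le6\sum_\ell W_\ell\Lambda_\ell$, and the lemma follows from (2). □

**Theorem 4.5.** *$\mathrm{CFL}_1$, with arbitrary weights and opening costs, has an $O(1)$-approximation algorithm.*

*Proof.* Suppose that all tests are passed. The opening cost is at most $128F(y)$. Step 4 multiplies the value of Step 3 by at most 6, so the service cost is at most

$$C(h)+48\big(C(x)+C(h)\big)\le244\,C(x)+49B.$$

The total is at most $293B$.

We find a point that passes the tests with the ellipsoid method, as in [3]. Let $P_B$ consist of the solutions to (P) of cost at most $B$ that pass every test $(Z,g)$ in which $Qg$ is integral. Each test is a linear system of polynomial size, with $(x,y)$ on the right-hand side. So $P_B$ is a polytope defined by inequalities of polynomial encoding length, and by Farkas' lemma a failed test yields a violated one.

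At each query point we check (P) and the cost bound, and then run Steps 1 and 2. Either some query point passes all of these checks and we round it, or we learn that $P_B$ is empty. In the latter case the optimum exceeds $B$, by Lemma 4.2. We start with $B$ equal to $1/300$ of the smallest positive cost coefficient, and double it until we succeed. Success at the first value gives a solution of cost 0. Success at any later value gives cost at most 586 times the optimum for the rounded weights. □

### 4.4 General Exponents

The last ingredient is greedy augmentation, as in [15, 23].

**Theorem 4.6.** *Fix $p\ge1$ and $0\le\kappa\le1-1/p$. Then $\mathrm{CFL}_p$ has a $\big((1-1/p-\kappa)\ln n+O(1),\ O(n^{\kappa p})\big)$-approximation algorithm. In particular, it has a $\big((1-1/p)\ln n+O(1)\big)$-approximation algorithm.*

*Proof.* Let $G=n^{1-1/p}$ and $K=n^\kappa$. We generate polynomially many candidates and return the cheapest feasible one. Fix a solution with open set $S^*$ and costs $F^*,C^*$. One candidate opens just the free facilities, which handles $F^*=0$. Otherwise, by trying powers of 2, we may assume that we know $\bar F$ and $\bar C$ with

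$$F^*\le\bar F\le2F^*,\qquad C^*+F^*/K^p\le\bar C\le2\,(C^*+F^*/K^p).$$

Delete the facilities with $f_i>\bar F$, and let $v_{ij}=w_jc_{ij}/\bar C^{1/p}$. Over the assignments of the fixed solution we have $\sum v_{ij}^p\le1$, and so $\sum v_{ij}\le G$ by Hölder's inequality. The instance of $\mathrm{CFL}_1$ with service costs $(\bar F/G)v_{ij}$ therefore has optimum at most $2\bar F$. Theorem 4.5 gives a set $S_0$ of cost $O(\bar F)$ and an assignment to it with $\sum v_{ij}=O(G)$. Add all free facilities to $S_0$.

Let $\psi(S)$ be the minimum cost of assigning the clients to $S$ within the capacities, when assignments cost $v_{ij}^p$ and any client may be left out for a penalty of $3K^p$. The maximum profit of a transportation problem is a nondecreasing submodular function of the set of sources [20], so $\psi$ is nonincreasing and supermodular. We have $\psi(S^*)\le1\le K^p$. Since $\min(v^p,3K^p)\le3K^{p-1}v$ for all $v\ge0$, we also have $\psi(S_0)=O(K^{p-1}G)$.

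Start with $S=S_0$. While $\psi(S)>2K^p$, add the facility that maximizes $(\psi(S)-\psi(S\cup\{i\}))/f_i$. Write $E=\psi(S)-K^p$. By supermodularity, the gains of the facilities in $S^*\setminus S$ sum to at least $E$, so the best ratio is at least $E/F^*$. Adding $i$ thus multiplies $E$ by at most $e^{-f_i/F^*}$.

Before the last step we have $E>K^p$, so the earlier steps cost at most $F^*(\ln(G/K)+O(1))$. The last step costs at most $\bar F$. At the end, $\psi(S)$ is less than one penalty, so an optimal integral assignment serves every client. Its service cost is at most $2K^p\bar C\le4K^pC^*+4F^*$. □

## 5 Equal and Nearly Equal Opening Costs

We return to the setting of [18], and show that there the natural LP suffices for all weights and every fixed $p$. Suppose that the opening costs are positive and within a factor $R$ of each other, and let $(x,y)$ be any solution to (P). We split the clients into two groups that share the small facilities, as in [4]. We treat the overloads as a covering problem, following Chuzhoy & Naor [9].

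### 5.1 The Algorithm

Discard the facilities with $y_i=0$. Open $H=\{i:y_i\ge1/256\}$, call the other facilities *small*, and let $m_j=\sum_{i\notin H}x_{ij}$.

1. **Clients with $m_j\ge1/8$.** Take the nearest $1/16$ units of the assignment of $j$ to small facilities, and scale them by 16 to obtain $\sigma_j$. Let $\rho_j$ be the largest distance used. Apply Lemma 4.1 to the small facilities, with $\delta_j=1$, capacities $u_i/2$, and $\hat y=32y$.

2. **The other clients.** From now on, $j$ ranges over these clients. Tentatively assign $a_{Aj}=x_{Aj}/(1-m_j)$ of client $j$ to each $A\in H$. The load of $A$ exceeds its capacity by at most $o_A=\sum_ja_{Aj}m_j$. If $o_A>0$, give each pair $(i,j)$ with $i$ small the mass $a_{Aj}x_{ij}$. These masses sum to $o_A$. Let $\bar d_A$ be the average of $d_{ij}$ under them, and call a pair *usable* for $A$ if $d_{ij}\le2\bar d_A$. For a set $X$ of small facilities, define
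$$\Phi_A(X)=\sum_ja_{Aj}\min\Big(1,\sum_{i\in X:\ (i,j)\text{ usable}}\frac{x_{ij}}{2y_i}\Big).$$
This function is nondecreasing and submodular.

3. **Removing the overloads.** Open a random set $X$ that contains each small $i$ independently with probability $16y_i$. For each $A$ with $o_A>0$, order the small facilities greedily for $\Phi_A$, starting from the empty set, and let $Y_t$ consist of the first $t$ of them. Open $Y_{t_A}$, where $t_A$ is the least $t$ with $\Phi_A(X\cup Y_t)\ge o_A$. Move $o_A$ units from $A$ to $X\cup Y_{t_A}$ along usable pairs, moving at most $a_{Aj}x_{ij}/(2y_i)$ of client $j$ to $i$. The definition of $\Phi_A$ shows that this is possible.

### 5.2 Analysis

We use a lower tail bound from [7]. If $\Phi$ is nondecreasing and submodular, with $\Phi(\emptyset)=0$ and marginal values at most $b$, and if the elements of $X$ are chosen independently, then $\Pr[\Phi(X)\le\mu/2]\le e^{-\mu/(8b)}$, where $\mu=\mathrm E[\Phi(X)]$.

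**Lemma 5.1.** *Each $t_A$ is well defined, and $\mathrm E[t_A]<9$.*

*Proof.* Let $m'_j\le1/8$ be the sum of $x_{ij}$ over the usable pairs of $j$. For $b_i\in[0,1]$ we have $\min(1,\sum b_i)\ge1-\prod(1-b_i)$. So the minimum in the term of $j$ has expectation at least $1-e^{-8m'_j}\ge4m'_j$. By Markov's inequality, the usable pairs have mass at least $o_A/2$. Hence $\mathrm E[\Phi_A(X)]\ge2o_A$. In particular, the set of all small facilities has value at least $2o_A$, so $t_A$ exists.

Fix $t\ge1$. If $\Phi_A(Y_t)\ge o_A$, then $t_A\le t$. Otherwise, the greedy order ensures that $\Phi(X)=\Phi_A(X\cup Y_t)-\Phi_A(Y_t)$ has marginal values at most $o_A/t$. Its mean satisfies $\mu\ge2o_A-\Phi_A(Y_t)\ge o_A$. If $t_A>t$, then $\Phi(X)<o_A-\Phi_A(Y_t)\le\mu/2$. Thus $\Pr[t_A>t]\le e^{-t/8}$, and $\mathrm E[t_A]\le\sum_{t\ge0}e^{-t/8}<9$. □

**Theorem 5.2.** *Suppose that the opening costs are positive and within a factor $R$ of each other. For every fixed $p\ge1$ and all weights, any solution $(x,y)$ to* (P) *can be rounded in randomized polynomial time to a feasible solution with expected opening cost $O(R)\,F(y)$ and service cost $O(3^p)\,C(x)$. In particular, with equal opening costs $\mathrm{CFL}_p$ has a randomized constant-factor approximation algorithm.*

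*Proof.* Step 1 uses at most half of the capacity of each small facility. Since $\sum_Aa_{Aj}=1$, Step 3 adds at most $\sum_jx_{ij}/(2y_i)\le u_i/2$ to its load. Step 3 also removes every overload in $H$, so the solution is feasible.

The set $H$ and Step 1 together cost at most $256F(y)$, and $X$ has expected cost at most $16F(y)$. By Lemma 5.1, the sets $Y_{t_A}$ have expected total cost at most $9|H|\max_if_i\le9\cdot256\,R\,F(y)$.

A client in Step 1 has at least $1/16$ of its fractional assignment at distance $\rho_j$ or more. So it pays at most $(3w_j\rho_j)^p\le16\cdot3^p\sum_id_{ij}x_{ij}$. The tentative assignment in Step 2 costs at most $\frac87C(x)$. The moves in Step 3 cost at most $\sum_A2\bar d_Ao_A\le2C(x)$. □

## References

[1] K. Aardal, P. van den Berg, D. Gijswijt, and S. Li. Approximation algorithms for hard capacitated $k$-facility location problems. arXiv:1311.4759, 2013.

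[2] Z. Abrams, A. Meyerson, K. Munagala, and S. Plotkin. On the integrality gap of capacitated facility location. Technical report, Carnegie Mellon University, 2002.

[3] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. In *Proceedings of FOCS*, 2014.

[4] S. Bandyapadhyay. Improved bounds for metric capacitated covering problems. arXiv:2006.12454, 2020.

[5] S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan. Capacitated covering problems in geometric spaces. In *Proceedings of SoCG*, 2018.

[6] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. In *Proceedings of ESA*, 2012.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *Proceedings of FOCS*, 2010.

[8] M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation*, 206, 2008.

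[9] J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM Journal on Computing*, 36, 2006.

[10] R. Dabas, S. Khuller, and M. Maiti. Individually fair facility location. arXiv:2611.16138, 2026.

[11] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[12] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45, 1998.

[13] C. G. Fernandes, L. A. A. Meira, F. K. Miyazawa, and L. L. C. Pedrosa. A systematic approach to bound factor-revealing LPs and its application to the metric and squared metric facility location problems. *Mathematical Programming*, 153, 2015.

[14] Z. Friggstad and P. Wu. Multiple swap local search approximations for uniform-cost capacitated facility location with extensions to outliers. arXiv:2610.41187, 2026.

[15] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 31, 1999.

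[16] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48, 2001.

[17] M.-J. Kao. Improved LP-based approximations for facility location with hard capacities. arXiv:2102.06613, 2021.

[18] R. Levi, D. B. Shmoys, and C. Swamy. LP-based approximation algorithms for capacitated facility location. In *Proceedings of IPCO*, 2004.

[19] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing*, 11, 2015.

[20] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[21] D. B. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. In *Proceedings of SODA*, 2004.

[22] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of STOC*, 1997.

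[23] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.
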